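# Localize to Explore: One Objective Function with Regret Additive in the Log-Size of the Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online reinforcement learning with general function approximation multiply the number of episodes $K$ by the log-size of the hypothesis class. The guarantee of Liu et al. (2023) for *Maximize to Explore* (MEX) is a representative case. We propose *Localized MEX* (L-MEX), which also maximizes one unconstrained objective with a fixed weight. It keeps the MEX guarantee up to one logarithmic factor, without knowing the generalized eluder coefficient. If the problem has Q-type Bellman eluder dimension $d$, the same algorithm has regret $\widetilde O(d\sqrt{HK}+dH^2(d+\log N))$. Here $H$ is the horizon, the total reward is at most one, and $N$ is the number of candidate value functions per step. The leading term does not depend on the size of the class, it adapts to the variance, and it requires no Bellman completeness. Lower bounds show that the leading term is minimax optimal up to logarithms, and that the coefficient of $\log N$ is optimal up to logarithms and a factor $H$. They also show that a low generalized eluder coefficient alone permits no such additive bound.

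## 1 Introduction

An agent in online reinforcement learning (RL) with function approximation bears two costs. It must explore the environment, at a cost measured by a structural dimension. It must also single out a good hypothesis from a class $\mathcal H$, at a cost measured by $\log|\mathcal H|$.

Liu et al. (2023) showed that both tasks can be handled by maximizing one objective, the predicted value minus a weighted loss. Their main result (Theorem 4.4) bounds the regret of this algorithm, MEX, by

$$
O\Big(\sqrt{d_{\mathrm{GEC}}\cdot B\big(H\log(HK/\delta)+\log|\mathcal H|\big)\cdot K}\Big). \tag{1.1}
$$

Here $d_{\mathrm{GEC}}$ is the generalized eluder coefficient (GEC) of Zhong et al. (2022), and $B$ is the scale of the loss. Their first model-free example is a Markov decision process (MDP) of Q-type Bellman eluder (BE) dimension $d$. For a Bellman complete class with $N$ functions per step, (1.1) becomes

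$$
\widetilde O\big(H\sqrt{dK\log N}\big). \tag{1.2}
$$

In these bounds the two costs multiply. A richer class therefore slows learning for all time, even when the structure of the problem is unchanged. This matters most when $\log N$ far exceeds $d$, as it can for large networks. We ask:

> *Must the size of the hypothesis class enter the $\sqrt K$ term of the regret, or can it be paid for once?*

For low Q-type BE dimension it can be paid for once. The returns of a nearly optimal policy are nearly unbiased labels for the optimal value function on that policy's own trajectories. Least squares on these returns confines all plausible hypotheses to a small ball. Inside this ball, their empirical Bellman errors share almost all of their noise, and shared noise needs no union bound.

### 1.1 Main Contributions

1. We propose L-MEX, which uses no structural dimension as input. Under the assumptions of Liu et al. (2023), with bounded value predictions, it attains (1.1) up to one logarithmic factor. This covers model-free and model-based hypotheses (Theorem 4.5(a)).

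2. Under realizability and Q-type BE dimension $d$, the same algorithm has regret
$$
\widetilde O\big(d\sigma\sqrt{HK}+dH^2(d+\log N)\big),
$$
where $\sigma\le 2$ is a variance parameter (Theorem 4.5(b)). The leading term improves on (1.2) by a factor of order at least $\sqrt{H\log N/d}$. If $\log N\ge d$, the whole bound is no worse than (1.2), up to logarithms, whenever (1.2) is below $K$.

3. We prove lower bounds of order $d\sqrt{HK}$ and, up to logarithms, $\min\{K,dH\log N\}$ (Theorem 6.1). We also show that the product $K\log|\mathcal H|$ in (1.1) is unavoidable under a GEC bound alone (Proposition 6.2).

### 1.2 Related Works

**RL with general function approximation.** Jiang et al. (2017) introduced the Bellman rank and OLIVE, which eliminates hypotheses by their average Bellman errors. Jin et al. (2021) introduced the BE dimension. They proved a bound of the form (1.2) for GOLF under completeness, and a sample complexity $\widetilde O(d^2H^3\log|\mathcal H|/\varepsilon^2)$ for OLIVE without it. Du et al. (2021) and Zhong et al. (2022) gave broader frameworks. Without completeness, Dong et al. (2020) obtained $\sqrt K$ regret for V-type Bellman rank with finitely many actions. Liu, Wei and Zimmert (2025) obtained $K^{2/3}$ regret for on-policy average errors. In all these bounds $\log|\mathcal H|$ enters the leading term, and we know of no bound for general low BE dimension in which it does not. For deterministic systems, Wen and Van Roy (2017) need only the eluder dimension. For low-rank MDPs, a V-type setting, Huang and Cheng (2026) show that the multiplicative dependence is necessary.

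**Sharp dependence on the horizon.** For linear MDPs, the rate $d\sqrt{HK}$ is attained by Agarwal et al. (2023) and He et al. (2023), and it matches the lower bound of Zhou et al. (2021). Zhao et al. (2026) give a variance-dependent refinement. For nonlinear classes, Agarwal et al. (2023) obtain a leading term of order $\sqrt{dHK\log N}$, using a stronger completeness condition and a pointwise eluder dimension.

**Techniques we build on.** Splitting an error into the noise of $V^*$ and a low-variance remainder goes back at least to Azar et al. (2017) and is central to He et al. (2023). There the remainder is controlled by pointwise optimism, which is unavailable to us. We control it by regression on returns, in the spirit of local complexities (Bartlett et al., 2005). Our thresholds are of empirical Bernstein type (Maurer and Pontil, 2009), and our counting lemma is the argument of Russo and Van Roy (2013). Spending equal effort on every scale of run length is an idea from restart schedules (Luby et al., 1993). Abandoning a policy whose returns fall short appears in Dong et al. (2020).

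### 1.3 Notations and Outlines

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. For a confidence level $\delta\in(0,1)$, put

$$
\iota=\log(32HK^2/\delta),\qquad \Lambda=\iota+2\log N .
$$

The symbol $\widetilde O$ hides powers of $\iota$ and nothing that depends on $N$.

Sections 2 and 3 give the setting and the algorithm. Section 4 states the main theorem, Section 5 gives examples, and Section 6 gives lower bounds. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Episodic Markov Decision Process and Online Reinforcement Learning

An episode starts at a fixed state $x_1$ and lasts $H$ steps. At step $h$ the agent takes an action $a_h$ and observes $(r_h,x_{h+1})\sim\mathbb P_h(\cdot\mid x_h,a_h)$, where $\mathbb P_h$ is unknown. Rewards are nonnegative and sum to at most one. Rewards in $[0,1]$ per step are covered by dividing by $H$, and we quote all bounds in our normalization.

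The return from step $h$ is $R_h=\sum_{h'\ge h}r_{h'}$. We use the usual value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$, and abbreviate $V^\pi=V_1^\pi(x_1)$ and $V^*=V_1^*(x_1)$.

**Performance metric.** As in Liu et al. (2023), the learner predicts a policy $\hat\pi^k$ in episode $k$, and

$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*-V^{\hat\pi^k}\big).
$$

The learner may collect data with a different policy. When it does not, this is the ordinary regret.

### 2.2 Function Approximation: Model-Free and Model-Based Hypothesis

The class $\mathcal H$ is finite. Each $f\in\mathcal H$ provides functions $Q_{h,f}$ with values in $[0,1]$. A model-free hypothesis specifies them directly. For a model-based hypothesis they are the optimal action values of the model. Let $V_{h,f}=\max_aQ_{h,f}(\cdot,a)$, $V_{H+1,f}=0$ and $V_f=V_{1,f}(x_1)$. Let $\pi_f$ be the deterministic greedy policy, with fixed tie-breaking. Set

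$$
N=\max_h\big|\{Q_{h,f}:f\in\mathcal H\}\big|\le|\mathcal H|.
$$

The temporal difference and the average Bellman error of $f$ are

$$
l_h(f)=Q_{h,f}(x_h,a_h)-r_h-V_{h+1,f}(x_{h+1}),\qquad \mathcal E_h(f,\pi)=\mathbb E_\pi[l_h(f)].
$$

Telescoping gives

$$
V_f-V^{\pi_f}=\sum_{h=1}^H\mathcal E_h(f,\pi_f). \tag{2.1}
$$

The true hypothesis $f^*$ has $Q_{h,f^*}=Q_h^*$. Its noise level is measured by

$$
\sigma_h^2(\pi)=\mathbb E_\pi[l_h(f^*)^2],\qquad \sigma^2=\max_{f\in\mathcal H}\sum_{h=1}^H\sigma_h^2(\pi_f).
$$

Lemma A.1 shows that $\sigma^2\le4V^*\le4$. In a deterministic MDP, $\sigma=0$.

## 3 Algorithm Framework: Localized MEX (L-MEX)

**Generic algorithm.** L-MEX takes from MEX an exploration rule $\pi_{\exp}$ and a *base loss* $L^j$, computed from the data that this rule collects. Both are optional, since one may take $L^j\equiv0$ and $\pi_{\exp}(f)=\pi_f$. The algorithm works in rounds and halts once $K$ episodes have been used.

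> **Algorithm 1 (L-MEX).** Input: $\mathcal H$, $K$, $\delta$, a weight $\eta$, and a base loss with tolerance $\beta$. Set $\mathcal L^0\equiv0$. For $j=1,2,\dots$:
>
> 1. Choose $f^j\in\arg\max_{f\in\mathcal H}\{V_f-\eta\,\mathcal L^{j-1}(f)\}$. Predict $\pi^j=\pi_{f^j}$ throughout the round.
> 2. Execute $\pi_{\exp}(f^j)$ once to collect $\mathcal D^j$, and update $L^j$.
> 3. Independently draw $m_j\in[K]$ with $\Pr(m_j\ge n)=1/n$ for all $n\in[K]$.
> 4. Execute $\pi^j$ repeatedly. Let $Z_{j,i}$ be the value of the shortfall $Z_j=V_{f^j}-R_1$ in the $i$-th of these episodes. Stop after the first $n\ge1$ such that $n=m_j$ or $\sum_{i\le n}Z_{j,i}>\sum_{s<j}Z_{s,1}$. Call this number $n_j$.
> 5. Form $\mathcal L^j$ by (3.1) below.

Let $\widehat{\mathbb E}_j$ denote the average over the $n_j$ episodes of step 4. For a function $X$ of the trajectory, put

$$
\mathrm{rad}_j(X)=2\sqrt{\iota\,\widehat{\mathbb E}_j[X^2]/n_j}+7\iota/n_j .
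$$

**Bellman loss.** The first new loss charges a hypothesis for an average temporal difference that noise does not explain:

$$
T_{j,h}(f)=\Big[\,\big|\widehat{\mathbb E}_j[l_h(f)]\big|-\mathrm{rad}_j(l_h(f))\Big]_+ .
$$

The threshold contains no $\log N$. It is a valid confidence radius for $f^*$, but it is not valid uniformly over $\mathcal H$.

**Localization loss.** The second new loss charges a hypothesis for predicting returns poorly:

$$
M_{j,h}(f)=\widehat{\mathbb E}_j\big[(Q_{h,f}(x_h,a_h)-R_h)^2+(V_{h,f}(x_h)-R_h)^2\big],
$$

$$
U_{j,h}(f)=\Big[M_{j,h}(f)-\min_{g\in\mathcal H}M_{j,h}(g)-\rho_j\Big]_+,\qquad
\rho_j=3\big(\widehat{\mathbb E}_j[Z_j]+\mathrm{rad}_j(Z_j)\big)+\frac{24\Lambda}{n_j}.
$$

The tolerance $\rho_j$ allows for the fact that the returns come from $\pi^j$ and not from an optimal policy. The total loss is

$$
\mathcal L^j(f)=\Big[L^j(f)-\min_{g\in\mathcal H}L^j(g)-\beta\Big]_++\sum_{s=1}^j\sum_{h=1}^H\big(T_{s,h}(f)+U_{s,h}(f)\big). \tag{3.1}
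$$

**Length of a round.** The useful length of a round depends on $d$, on $\sigma$, and on how the error of $f^j$ is spread over the steps. None of these is known. The law of $m_j$ tries every scale and has mean at most $1+\log K$. The stopping rule prevents a very long round from being spent on a bad policy.

## 4 Regret Analysis for L-MEX Framework

The following three assumptions are those of Liu et al. (2023).

**Assumption 4.1 (Realizability).** $f^*\in\mathcal H$.

Given a nonnegative discrepancy $\ell_{f'}(f;\xi_h)$ on transitions $\xi_h$, write

$$
\bar\ell(f,f')=\sum_{h=1}^H\mathbb E_{\xi_h\sim\pi_{\exp}(f')}[\ell_{f'}(f;\xi_h)].
$$

**Assumption 4.2 (Low GEC).** There is $d_{\mathrm{GEC}}\ge1$ such that, for all $f^1,\dots,f^K\in\mathcal H$ and all $\mu>0$,

$$
\sum_{j=1}^K\big(V_{f^j}-V^{\pi_{f^j}}\big)\le\frac\mu2\sum_{j=1}^K\sum_{s<j}\bar\ell(f^j,f^s)+\frac{d_{\mathrm{GEC}}}{2\mu}+\sqrt{d_{\mathrm{GEC}}HK}+\sqrt{HK}.
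$$

**Assumption 4.3 (Generalization).** We have $L^0\equiv0$ and $\beta\ge H\iota$. For any adaptively chosen $f^1,\dots,f^K$, with probability at least $1-\delta$,

$$
L^{j-1}(f^*)-L^{j-1}(f)\le-\sum_{s<j}\bar\ell(f,f^s)+\beta\qquad\text{for all }j\in[K],\ f\in\mathcal H .
$$

Liu et al. (2023, Section 5) verify this, up to a constant rescaling of the loss, with $\beta$ of order $B(H\iota+\log|\mathcal H|)$. They treat the log-likelihood loss and, under completeness, a squared Bellman loss. Their martingale proofs use only that $f^j$ is determined by the past. The assumption also holds trivially for $L\equiv0$ and $\ell\equiv0$.

**Definition 4.4 (Q-type BE dimension; Jin et al., 2021).** A sequence $g^1,\dots,g^n\in\mathcal H$ is *$(h,\lambda)$-independent* if for each $t\in[n]$ some $f\in\mathcal H$ satisfies

$$
\sum_{s<t}\mathcal E_h(f,\pi_{g^s})^2\le\lambda^2<\mathcal E_h(f,\pi_{g^t})^2 .
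$$

Let $\dim_{\mathrm{BE}}(\alpha)$ be the greatest length of such a sequence over $h\in[H]$ and $\lambda\ge\alpha$.

This is the dimension with respect to greedy roll-in distributions, the version used by Liu et al. (2023).

**Theorem 4.5 (Online regret of L-MEX).** *Let Assumptions 4.1 and 4.3 hold, and run Algorithm 1 with any fixed $\eta\ge4H\iota$. Each of the following holds with probability at least $1-2\delta$.*

*(a) If Assumption 4.2 holds, then*

$$
\mathrm{Regret}(K)\lesssim\iota\sqrt{d_{\mathrm{GEC}}\,\beta K}.
$$

*(b) For any fixed $\alpha\in[1/(HK),1]$, with $d=\max\{1,\dim_{\mathrm{BE}}(\alpha)\}$,*

$$
\mathrm{Regret}(K)\lesssim\iota^8\Big(d\sigma\sqrt{HK}+dH^2(d+\log N)+\alpha HK\Big).
$$

*Proof.* See Appendix A. ∎

Part (a) is (1.1) up to the factor $\iota$, with a weight that no longer depends on $d_{\mathrm{GEC}}$. Part (b) is the main improvement. With $L\equiv0$ and $\pi_{\exp}(f)=\pi_f$, it needs only realizability and bounds the regret of the policies actually executed.

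The choice $\alpha=1/\sqrt{HK}$ is the scale used in (1.2), and it gives $\widetilde O(d\sqrt{HK}+dH^2(d+\log N))$. The choice $\alpha=1/(HK)$ gives the variance-dependent bound of Section 1.1. We have not optimized the power of $\iota$.

## 5 Examples of L-MEX Framework

Say that a problem has *Q-type Bellman rank* at most $d$ if each matrix $(\mathcal E_h(f,\pi_g))_{f,g\in\mathcal H}$ has rank at most $d$.

**Corollary 5.1 (Low Bellman rank).** *Suppose $f^*\in\mathcal H$ and the Q-type Bellman rank is at most $d$, where $d\ge1$. Run L-MEX with $L\equiv0$, $\pi_{\exp}(f)=\pi_f$ and $\eta=4H\iota$. With probability at least $1-2\delta$,*

$$
\mathrm{Regret}(K)=\widetilde O\big(d\sigma\sqrt{HK}+dH^2(d+\log N)\big).
$$

*Hence the uniform mixture of the executed policies is $\varepsilon$-optimal for some*

$$
K=\widetilde O\Big(\frac{d^2H\sigma^2}{\varepsilon^2}+\frac{dH^2(d+\log N)}{\varepsilon}\Big).
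$$

*Proof.* The regret bound is trivial if $d>K$. Otherwise Lemma C.4 gives $\dim_{\mathrm{BE}}(1/(HK))\lesssim d\iota$, and Theorem 4.5(b) applies. ∎

The $\varepsilon^{-2}$ term is smaller than that of OLIVE by a factor of order at least $H^2\log N$. In the next two examples the rank stays fixed while $N$ is arbitrary.

**Low occupancy complexity (Du et al., 2021).** Suppose the laws of $(x_h,a_h)$ under the greedy policies span a space of dimension $d$, unknown to the learner. The average Bellman error is linear in this law, so the rank is at most $d$.

**Exogenous nuisance.** Let the state be $(y,\xi)$, where $y$ follows an MDP and $\xi$ is an independent Markov chain that actions do not affect. Let the reward be the sum of a function of $(y,a)$ and a function of $\xi$. Take hypotheses $q_h(y,a)+\varphi_h(\xi)$, with $q$ from a class of rank $d$ and $\varphi$ from any finite class. Greedy policies ignore $\xi$, and the contribution of $\varphi$ to $\mathcal E_h$ does not depend on the policy. The rank is therefore at most $d+1$.

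## 6 Lower Bounds

A product class $\mathcal H_1\times\dots\times\mathcal H_H$ is *Bellman complete* if the Bellman optimality backup of every member of $\mathcal H_{h+1}$ lies in $\mathcal H_h$, where $\mathcal H_{H+1}=\{0\}$. This implies realizability. In this section a *family* is a finite set of MDPs with one class that is Bellman complete for all of them. A family *forces* regret $r$ if every learner has expected regret at least $r$ on some member.

**Theorem 6.1 (Both terms are necessary).** *Let $d,n,K\ge1$ and $H\ge2$ be integers.*

*(i) If $K\ge d^2H$, some family with Q-type Bellman rank at most $d$ and $N=2^d$ forces regret $d\sqrt{HK}/128$.*

*(ii) Some family with $\dim_{\mathrm{BE}}(1/(HK))\le d+2$ and $\log N\lesssim n\log(dnHK)$ forces regret $\frac12\min\{K,\lfloor nd(H-1)/8\rfloor\}$.*

*Proof.* See Appendices B.1 and B.2. ∎

Part (i) uses the construction of Zhou et al. (2021), and we include the proof to confirm that it fits our setting. Part (ii) hides the rewarding action by the secret sharing scheme of Shamir (1979).

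For $\log N\ge d$ and $K\ge d^2H$, the minimax regret under BE dimension $d$ thus lies, up to logarithms, between

$$
d\sqrt{HK}+\min\{K,\,dH\log N\}\qquad\text{and}\qquad d\sqrt{HK}+\min\{K,\,dH^2\log N\}.
$$

The next proposition is a standard contextual bandit bound. It explains why Theorem 4.5(b) needs more than Assumption 4.2.

**Proposition 6.2 (Low GEC is not enough).** *Let $K\ge n$, and let $\ell$ be the squared Bellman residual. Some family with $H=2$, $|\mathcal H|=2^n$ and $d_{\mathrm{GEC}}\le1+\log K$ forces regret $\sqrt{nK}/16$.*

*Proof.* See Appendix B.3. ∎

## 7 Conclusions

Under low Q-type BE dimension, the log-size of the hypothesis class is an additive cost. One objective achieves this with an optimal leading term, and it retains the general guarantee of MEX up to a logarithm.

Several limitations remain. The coefficient of $\log N$ is determined only up to a factor $H$, and we treat finite classes. Our losses are hinged and act as exact penalties, so they may be harder to optimize than those of MEX. The results are statistical: they assume exact maximization, and we report no experiments.

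## A Proof of Main Theoretical Results

For the analysis, let the algorithm run for $K$ full rounds. These contain the first $K$ episodes. In round $j$, generate $K$ independent trajectories of $\pi^j$, independently of $m_j$ and $\mathcal D^j$, and show the first $n_j$ to the algorithm. Let $\mathcal F_j$ contain everything generated in rounds $1,\dots,j$. Then $f^j$ is $\mathcal F_{j-1}$-measurable. Write

$$
\mathbb E_j=\mathbb E_{\pi^j},\qquad \Delta_j=\mathbb E_j[Z_j]=V_{f^j}-V^{\pi^j}\le1,\qquad B_j=\sum_{s\le j}\Delta_s,\qquad u_h(f)=l_h(f)-l_h(f^*).
$$

The variables $Z_j$, $l_h(f)$ and $u_h(f)$ lie in $[-2,2]$, and $\mathbb E_j[u_h(f)]=\mathcal E_h(f,\pi^j)$. Define also

$$
D_{j,h}(f)=\mathbb E_j\Big[\big(Q_{h,f}(x_h,a_h)-V_h^{\pi^j}(x_h)\big)^2+\big(V_{h,f}(x_h)-V_h^{\pi^j}(x_h)\big)^2\Big],\qquad D_{j,H+1}=0 .
$$

### A.1 Moments and Concentration

**Lemma A.1.** *For every deterministic Markov policy $\pi$,*

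$$
\mathbb E_\pi[R_1^2]\le(V^*)^2+\sum_h\sigma_h^2(\pi)\qquad\text{and}\qquad\sum_h\sigma_h^2(\pi)\le4V^*.
$$

*Moreover, $D_{j,h}(f^*)\le2(V^*-V^{\pi^j})$ for all $j$ and $h$.*

*Proof.* Let $A_h=V_h^*(x_h)-Q_h^*(x_h,a_h)\ge0$ and $Y_h=\sum_{h'<h}r_{h'}+V_h^*(x_h)\in[A_h,2]$. Then $Y_{h+1}=Y_h-A_h-l_h(f^*)$, and $l_h(f^*)$ has mean zero given the trajectory up to $a_h$. Summing from $h$ to $H$ gives

$$
\mathbb E_\pi\big[V_h^*(x_h)-V_h^\pi(x_h)\big]=\sum_{h'\ge h}\mathbb E_\pi[A_{h'}]\le\sum_{h'\ge1}\mathbb E_\pi[A_{h'}]=V^*-V^\pi .
$$

Since $\pi$ is deterministic,

$$
0\le Q_h^*(x_h,a_h)-V_h^\pi(x_h)\le V_h^*(x_h)-V_h^\pi(x_h)\le1 .
$$

These two displays prove the bound on $D_{j,h}(f^*)$.

Next, $\mathbb E_\pi[Y_{h+1}^2]=\mathbb E_\pi[(Y_h-A_h)^2]+\sigma_h^2(\pi)$, and $Y_h^2-4A_h\le(Y_h-A_h)^2\le Y_h^2$. As $Y_1=V^*$ and $Y_{H+1}=R_1$, summing gives

$$
\sum_h\sigma_h^2(\pi)-4(V^*-V^\pi)\le\mathbb E_\pi[R_1^2]-(V^*)^2\le\sum_h\sigma_h^2(\pi).
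$$

The right inequality is the first claim. The left inequality and $\mathbb E_\pi[R_1^2]\le V^\pi$ give the second. ∎

Put $\theta=\min\{1/4,\sqrt{\iota/(K\sigma^2)}\}$, with $\theta=1/4$ if $\sigma=0$.

**Lemma A.2.** *With probability at least $1-19\delta/32$, the following hold for all $j,n\in[K]$, $h\in[H]$ and $f,g\in\mathcal H$.*

*(E1) $|\widehat{\mathbb E}_jX-\mathbb E_jX|\le\mathrm{rad}_j(X)$ for $X=Z_j$ and $X=l_h(f^*)$.*

*(E2) $\widehat{\mathbb E}_j[X^2]\le2\mathbb E_j[X^2]+4\Lambda/n_j$ for $X=Z_j$ and $X=l_h(f)$.*

*(E3) $M_{j,h}(f)-M_{j,h}(g)\ge\frac12D_{j,h}(f)-\frac32D_{j,h}(g)-24\Lambda/n_j$.*

*(E4) There are numbers $z_{j,h}(f)\ge0$ with $\sum_{j=1}^Kz_{j,h}(f)\le2\Lambda$ and*

$$
\big|(\widehat{\mathbb E}_j-\mathbb E_j)[u_h(f)]\big|\le\sqrt{\frac{2\,\mathbb E_j[u_h(f)^2]\,(\iota+z_{j,h}(f))}{n_j}}+\frac{3(\iota+z_{j,h}(f))}{n_j}.
$$

*(E5) We have*

$$
\Big|\sum_{i\le n}Z_{j,i}-n\Delta_j\Big|\le\theta n\,\mathbb E_j[Z_j^2]+\frac\iota\theta,\qquad\Big|\sum_{s\le j}Z_{s,1}-B_j\Big|\le\theta\sum_{s\le j}\mathbb E_s[Z_s^2]+\frac\iota\theta .
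$$

The point of (E4) is that a hypothesis has one allowance of size $2\Lambda$, shared among all rounds.

*Proof.* For (E1)–(E4) we condition on $\mathcal F_{j-1}$ and treat every fixed sample size $n\in[K]$. This covers the random size $n_j$.

*(E1).* Lemma C.1 bounds the deviation by $\sqrt{2\iota\,\mathbb E_j[X^2]/n}+3\iota/n$. Lemma C.2(ii) gives $\mathbb E_j[X^2]\le2\widehat{\mathbb E}_j[X^2]+8\iota/n$. Together they give (E1). The total failure probability is at most $3(H+1)K^2e^{-\iota}$.

*(E2).* Apply Lemma C.2(i) with $y=\Lambda$ to each of at most $HN^2+1$ variables $X^2\in[0,4]$. The total failure probability is at most $2HK^2e^{-\iota}$.

*(E3).* Let $\varphi$ be $Q_{h,f}(x_h,a_h)$ or $V_{h,f}(x_h)$. Under $\pi^j$ both are functions of $x_h$. Let $v=V_h^{\pi^j}(x_h)=\mathbb E_j[R_h\mid x_h]$ and

$$
X=(\varphi-R_h)^2-(v-R_h)^2=(\varphi-v)(\varphi+v-2R_h).
$$

Then $|X|\le1$, $\mathbb E_jX=\mathbb E_j[(\varphi-v)^2]$ and $\mathbb E_j[X^2]\le4\mathbb E_jX$. Lemma C.1 with $y=\Lambda$ gives

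$$
|\widehat{\mathbb E}_jX-\mathbb E_jX|\le\tfrac12\mathbb E_jX+6\Lambda/n .
$$

Add this over the two choices of $\varphi$, and subtract the results for $f$ and $g$. The terms $(v-R_h)^2$ cancel, which gives (E3). The total failure probability is at most $4HK^2e^{-\iota}$.

*(E4).* Let $z_{j,h}(f)$ be the least $z\ge0$ for which the stated deviation bound holds at all sample sizes $n\in[K]$. By Lemma C.1, for $y\ge0$,

$$
\Pr\big(z_{j,h}(f)>y\mid\mathcal F_{j-1}\big)\le2Ke^{-\iota-y}\le e^{-y}/K .
$$

Integrating the tail gives $\mathbb E[e^{z_{j,h}(f)/2}\mid\mathcal F_{j-1}]\le1+1/K$. Hence $\mathbb E\exp(\frac12\sum_jz_{j,h}(f))\le e$, and the sum exceeds $2\Lambda$ with probability at most $e^{1-\Lambda}$. These numbers depend on $f$ only through $(Q_{h,f},Q_{h+1,f})$. A union bound over at most $HN^2$ cases costs at most $3He^{-\iota}$.

*(E5).* Apply Lemma C.2(iii) with both signs, within each round and across rounds. The increments have the form $V^\pi-R_1\in[-1,1]$. The total failure probability is at most $(2K+2)e^{-\iota}$.

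The five failure probabilities sum to at most $19HK^2e^{-\iota}=19\delta/32$. ∎

Let $\mathcal G$ be the intersection of this event with the event of Assumption 4.3.

### A.2 Optimism and the Stopping Rule

**Lemma A.3.** *On $\mathcal G$, every $j\in[K]$ satisfies*

$$
0\le V^*-V^{\pi^j}\le\Delta_j,\qquad\mathcal L^{j-1}(f^j)\le\Delta_j/\eta,\qquad\mathbb E_j[Z_j^2]\le\sigma^2+2\Delta_j .
$$

*Proof.* We use induction on $j$ and first show that $\mathcal L^{j-1}(f^*)=0$. The base term in (3.1) vanishes at $f^*$ by Assumption 4.3 and $\ell\ge0$. By (E1), $T_{s,h}(f^*)=0$. For $s<j$, apply (E3) with $g=f^*$ and with $f$ a minimizer of $M_{s,h}$. Lemma A.1, the induction hypothesis and (E1) then give

$$
M_{s,h}(f^*)-\min_fM_{s,h}(f)\le3\Delta_s+24\Lambda/n_s\le\rho_s .
$$

So $U_{s,h}(f^*)=0$ as well.

The choice of $f^j$ now gives

$$
0\le\eta\,\mathcal L^{j-1}(f^j)\le V_{f^j}-V^*\le\Delta_j ,
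$$

which proves the first two claims. Finally, Lemma A.1 and $V^*\le V_{f^j}\le1$ give

$$
\mathbb E_j[Z_j^2]=V_{f^j}^2-2V_{f^j}V^{\pi^j}+\mathbb E_j[R_1^2]\le2V_{f^j}\Delta_j+\sigma^2\le2\Delta_j+\sigma^2 .\qquad∎
$$

Put $\omega=2\sigma\sqrt{K\iota}+4\iota$.

**Lemma A.4.** *On $\mathcal G$, every $j\in[K]$ satisfies:*

*(i) $n_j\Delta_j\le3B_K+4\omega$;*

*(ii) if $m_j\ge n$ and $B_{j-1}\ge3n\Delta_j+4\omega$, then $n_j\ge n$.*

*Proof.* By (E5), Lemma A.3 and the choice of $\theta$, for all $n'\in[K]$,

$$
\Big|\sum_{i\le n'}Z_{j,i}-n'\Delta_j\Big|\le\frac{n'\Delta_j}2+\omega,\qquad\Big|\sum_{s<j}Z_{s,1}-B_{j-1}\Big|\le\frac{B_{j-1}}2+\omega .
$$

Claim (i) is clear if $n_j=1$. Otherwise the round did not stop at $n_j-1$, so

$$
\tfrac12(n_j-1)\Delta_j-\omega\le\tfrac32B_{j-1}+\omega .
$$

This gives $n_j\Delta_j\le3B_j+4\omega\le3B_K+4\omega$.

For (ii), every $n'<n$ satisfies

$$
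\sum_{i\le n'}Z_{j,i}\le\tfrac32n\Delta_j+\omega\le\tfrac12B_{j-1}-\omega\le\sum_{s<j}Z_{s,1}.
$$

So the round does not stop before $n$. ∎

The next lemma reduces the regret to $B_K$, in which each round is counted once.

**Lemma A.5.** *Fix a number $\mathcal R\ge\omega$. Outside an event of probability $e^{-\iota}$, if $\mathcal G$ holds and $B_K\le\mathcal R$, then $\mathrm{Regret}(K)\le18\iota\mathcal R$.*

*Proof.* Let $X_j=\min\{m_j[\Delta_j]_+,7\mathcal R\}$. Since $\mathbb E[m_j]=\sum_{n\le K}1/n\le\iota$, we have $\mathbb E[X_j\mid\mathcal F_{j-1}]\le\iota[\Delta_j]_+$. By Lemma C.2(i), with probability at least $1-e^{-\iota}$,

$$
\sum_jX_j\le2\iota\sum_j[\Delta_j]_++7\iota\mathcal R .
$$

On $\mathcal G\cap\{B_K\le\mathcal R\}$ the right side is at most $9\iota\mathcal R$. On this event Lemma A.4(i) and $n_j\le m_j$ also give $n_j\Delta_j\le X_j$. Round $j$ has $n_j+1\le2n_j$ episodes, each with regret at most $\Delta_j$. ∎

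### A.3 Proof of Theorem 4.5(a)

We may assume $K\ge\iota$, since the regret is at most $K$. On $\mathcal G$, Lemma A.3 gives

$$
L^{j-1}(f^j)-L^{j-1}(f^*)\le\beta+\Delta_j/\eta\le2\beta .
$$

By Assumption 4.3, $\sum_{s<j}\bar\ell(f^j,f^s)\le3\beta$. Assumption 4.2 with $\mu=\sqrt{d_{\mathrm{GEC}}/(\beta K)}$ then gives $B_K\le4\sqrt{d_{\mathrm{GEC}}\beta K}$. Also $\omega\le8\sqrt{\beta K}$. Apply Lemma A.5 with $\mathcal R=8\sqrt{d_{\mathrm{GEC}}\beta K}$. ∎

### A.4 Proof of Theorem 4.5(b)

**Step 1: sorting the rounds by type.** Let

$$
\epsilon_0=\max\big\{4\iota H\alpha,\ d\sigma\sqrt{H/K}\big\}\ge1/K .
$$

A *type* is a pair $(\epsilon,w)$, where $\epsilon\in\{1,\frac12,\frac14,\dots\}$ is at least $\epsilon_0$ and $w\in\{1,2,4,\dots\}$ is at most $H$. There are at most $\min\{HK,4\iota^2\}$ types. The *level* of a type is

$$
\lambda=\frac{\epsilon}{4w\iota}\ge\alpha .
$$

Consider a round with $\Delta_j>\epsilon_0$, and choose the dyadic $\epsilon$ with $\epsilon/2<\Delta_j\le\epsilon$. By (2.1) and $\sum_{i\le H}1/i\le\iota$, there is an $i$ such that the $i$-th largest of the numbers $\mathcal E_h(f^j,\pi^j)$ exceeds $\epsilon/(2i\iota)$. Let $w$ be the power of two with $w\le i<2w$. Then at least $w$ of these numbers exceed $\lambda$. At most $w/2$ steps have $\sigma_h^2(\pi^j)>2\sigma^2/w$. So there is a set $S_j\subseteq[H]$ with $|S_j|\ge w/2$ and

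$$
\mathcal E_h(f^j,\pi^j)>\lambda,\qquad\sigma_h^2(\pi^j)\le2\sigma^2/w\qquad\text{for all }h\in S_j . \tag{A.1}
$$

Assign the type $(\epsilon,w)$ to round $j$. We make these choices as functions of $f^j$, so they are $\mathcal F_{j-1}$-measurable.

Fix a type. Put $\kappa=\sigma^2/w+\epsilon$ and

$$
n^*=\Big\lceil C_0\,\frac{d\iota\kappa+\epsilon\Lambda}{\lambda^2}\Big\rceil,
$$

where the absolute constant $C_0\ge1$ is chosen in Step 3. Since $\lambda^2\le\epsilon^2/w$,

$$
\iota/n^*\le\Lambda/n^*\le\epsilon,\qquad\iota\sigma^2/n^*\le\epsilon^2 . \tag{A.2}
$$

Call a round of this type *long* if $n_j\ge n^*$. In Steps 2 and 3 we work on $\mathcal G$, and the implied constants do not depend on $C_0$.

**Step 2: a long round localizes later hypotheses.** Let $s<t$ be rounds of the fixed type, with $s$ long. We claim that

$$
\mathbb E_s[u_h(f^t)^2]\lesssim\epsilon\qquad\text{for all }h . \tag{A.3}
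$$

By (E2), Lemma A.3 and (A.2), $\widehat{\mathbb E}_s[Z_s^2]\le2\sigma^2+8\epsilon$. Hence $\mathrm{rad}_s(Z_s)\lesssim\epsilon$ by (A.2). By (E1),

$$
\rho_s\le3\Delta_s+6\,\mathrm{rad}_s(Z_s)+24\epsilon\lesssim\epsilon .
$$

Lemma A.3 gives $U_{s,h}(f^t)\le\Delta_t/\eta\le\epsilon$. Therefore

$$
M_{s,h}(f^t)-M_{s,h}(f^*)\le\rho_s+\epsilon\lesssim\epsilon .
$$

Lemmas A.1 and A.3 give $D_{s,h}(f^*)\le2\epsilon$. So (E3) yields $D_{s,h}(f^t)\lesssim\epsilon$ for every $h$.

Finally,

$$
u_h(f)=(Q_{h,f}-Q_h^*)(x_h,a_h)-(V_{h+1,f}-V_{h+1}^*)(x_{h+1}).
$$

Inserting $V_h^{\pi^s}$ and $V_{h+1}^{\pi^s}$ splits this into four terms. Thus

$$
\mathbb E_s[u_h(f)^2]\le4\big(D_{s,h}(f)+D_{s,h}(f^*)+D_{s,h+1}(f)+D_{s,h+1}(f^*)\big),
$$

which proves (A.3).

**Step 3: each type has at most $16dH/w$ long rounds.** Fix $h$. Let $I$ be the set of long rounds $j$ of this type with $h\in S_j$. Take $s<t$ in $I$, and write $f=f^t$. We use the decomposition

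$$
\mathcal E_h(f,\pi^s)=\underbrace{\widehat{\mathbb E}_s[l_h(f)]}_{\text{Term (i)}}-\underbrace{\widehat{\mathbb E}_s[l_h(f^*)]}_{\text{Term (ii)}}-\underbrace{(\widehat{\mathbb E}_s-\mathbb E_s)[u_h(f)]}_{\text{Term (iii)}} .
$$

By (A.1) and (A.3), both $\mathbb E_s[l_h(f^*)^2]$ and $\mathbb E_s[l_h(f)^2]$ are $\lesssim\kappa$. By (E2) and (A.2), both $\mathrm{rad}_s(l_h(f^*))^2$ and $\mathrm{rad}_s(l_h(f))^2$ are then $\lesssim\iota\kappa/n^*$. The three terms are bounded as follows.

- Term (i) has absolute value at most $T_{s,h}(f)+\mathrm{rad}_s(l_h(f))$, by the definition of $T_{s,h}$.
- Term (ii) has absolute value at most $\mathrm{rad}_s(l_h(f^*))$, by (E1).
- Term (iii) has square $\lesssim\epsilon(\iota+z_{s,h}(f))/n^*$. This follows from (E4), (A.3) and $(\iota+z_{s,h}(f))/n^*\le3\Lambda/n^*\le3\epsilon$.

Hence, for an absolute constant $C_1\ge1$,

$$
\mathcal E_h(f,\pi^s)^2\le2T_{s,h}(f)^2+C_1\,\frac{\iota\kappa+\epsilon z_{s,h}(f)}{n^*} .
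$$

Set $C_0=2C_1$ and sum over $s\in I$ with $s<t$. Lemma A.3 and $\eta\ge4H\iota$ give $\sum_{s<t}T_{s,h}(f)\le\epsilon/\eta\le\lambda$. By (E4), $\sum_sz_{s,h}(f)\le2\Lambda$. The definition of $n^*$ then yields

$$
\sum_{s\in I,\ s<t}\mathcal E_h(f^t,\pi^s)^2\le\Big(3+\frac{|I|}{2d}\Big)\lambda^2\qquad\text{for all }t\in I .
$$

On the other hand, $\mathcal E_h(f^t,\pi^t)>\lambda\ge\alpha$ by (A.1). Lemma C.3 gives $|I|\le(4+|I|/(2d))\,d$, so $|I|\le8d$. Each long round belongs to $I$ for at least $w/2$ values of $h$. The number of long rounds of this type is therefore at most $16dH/w$.

**Step 4: counting all rounds.** Put

$$
\Psi=d\sigma\sqrt{HK}+dH^2(d+\Lambda).
$$

The definitions of $n^*$ and $\lambda$ give

$$
n^*\epsilon\lesssim\iota^3w\Big(\frac{d\sigma^2}\epsilon+w(d+\Lambda)\Big).
$$

We have $d\sigma^2/\epsilon\le\sigma\sqrt{K/H}$ because $\epsilon\ge\epsilon_0$, and we have $w\le H$. So there is an absolute constant $C_2$ such that $\Phi=C_2\iota^3\Psi$ satisfies $\Phi\ge\omega$ and, for every type,

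$$
n^*\epsilon\le\frac{dH}w\,n^*\epsilon\le\Phi . \tag{A.4}
$$

Call round $j$ *late* if $B_{j-1}\ge7\Phi$. This event is $\mathcal F_{j-1}$-measurable. On $\mathcal G$, Lemma A.4(ii) and (A.4) show that a late round of a given type is long whenever $m_j\ge n^*$.

Let $J$ be the number of late rounds of that type. If $n^*>K$, then $J\le n^*$. Otherwise $\Pr(m_j\ge n^*\mid\mathcal F_{j-1})=1/n^*$. In that case, apply Lemma C.2(ii) to the indicator that round $j$ is late, has this type, and has $m_j\ge n^*$. Together with Step 3, this shows that on $\mathcal G$, outside an event of probability $e^{-\iota}$,

$$
\frac J{n^*}\le\frac{32dH}w+2\iota\le\frac{34\iota\,dH}w .
$$

In both cases (A.4) shows that these rounds contribute at most $J\epsilon\le34\iota\Phi$ to $B_K$.

**Combining the steps.** On $\mathcal G$ all $\Delta_j$ are nonnegative. So the rounds that are not late form an initial segment, and they contribute at most $7\Phi+1$ to $B_K$. The rounds without a type contribute at most $K\epsilon_0$. Summing over the types,

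$$
B_K\le\mathcal R:=7\Phi+1+K\epsilon_0+136\iota^3\Phi\lesssim\iota^6\Psi+\iota\alpha HK .
$$

Lemma A.5 gives $\mathrm{Regret}(K)\lesssim\iota^7\Psi+\iota^2\alpha HK$. Substituting $\Lambda=\iota+2\log N$ gives the stated bound. The total failure probability is at most

$$
\delta+19\delta/32+(HK+1)e^{-\iota}\le2\delta .\qquad∎
$$

## B Proofs of the Lower Bounds

We use the following form of Assouad's argument twice. Draw a sign vector uniformly at random. Suppose that flipping any one sign changes the law of the data by at most $1/2$ in KL divergence. By Pinsker's inequality, every estimator then errs on each sign with probability at least $1/4$. We also use

$$
\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')} .
$$

### B.1 Proof of Theorem 6.1(i)

The states are an initial state $\mathsf c$ and an absorbing state $\bot$ without reward. The actions are $a\in\{\pm1\}^d$, and the parameters are $\vartheta_1,\dots,\vartheta_H\in\{\pm1\}^d$. Put $\gamma=1/(16\sqrt{HK})$ and

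$$
p_h(a)=\frac1{2H}+\gamma\langle\vartheta_h,a\rangle\in\Big[\frac1{4H},\frac3{4H}\Big].
$$

At step $h$ in state $\mathsf c$, the agent receives reward 1 and moves to $\bot$ with probability $p_h(a)$. Otherwise it receives 0 and stays.

The value $V_{h+1}^*(\mathsf c)$ does not depend on the parameters, and

$$
Q_h^*(\mathsf c,a)=V_{h+1}^*(\mathsf c)+\big(1-V_{h+1}^*(\mathsf c)\big)p_h(a).
$$

Let $\mathcal H_h$ consist of the $2^d$ functions of this form. Every Bellman backup equals $Q_h^*$, so the class is complete. The Bellman residuals are linear in $a$ at $\mathsf c$ and vanish at $\bot$, so the rank is at most $d$.

A policy is a possibly random sequence $a_1,\dots,a_H$ of actions at $\mathsf c$. A sequence has value $1-\prod_h(1-p_h(a_h))$. Any product of at most $H$ such factors is at least $1/4$. Telescoping shows that the suboptimality of a sequence is at least

$$
\frac14\sum_h\big(p_h(\vartheta_h)-p_h(a_h)\big)=\frac\gamma2\sum_{h,i}\mathbf 1\{a_{h,i}\ne\vartheta_{h,i}\}.
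$$

Flipping one sign changes the law of $K$ episodes by at most $K(2\gamma)^2\cdot16H=1/4$ in KL divergence. The regret averaged over the parameters is therefore at least

$$
K\cdot\frac\gamma2\cdot\frac{dH}4=\frac{d\sqrt{HK}}{128}.\qquad∎
$$

### B.2 Proof of Theorem 6.1(ii)

**The MDPs.** Choose a prime $q$ with $16n^2HK\le q\le32n^2HK$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $n$. The states are the initial state $\mathsf c$, an absorbing state $\bot$, and *clues* $(i,u,v)\in[d]\times\mathbb F_q^2$. The action set is the disjoint union of $\{0\}$, $[d]$ and $\mathcal P$.

A *door* is a pair $(h,i)\in[H-1]\times[d]$. An instance is specified by a special door $(h^*,i^*)$ and a secret $\psi^*\in\mathcal P$. Its dynamics are as follows.

- At $\mathsf c$, action 0 stays at $\mathsf c$.
- At $\mathsf c$ and step $h<H$, action $i\in[d]$ opens door $(h,i)$ and leads to a clue $(i,u,v)$ with $u$ uniform. For the special door, $v=\psi^*(u)$. For any other door, $v$ is uniform and independent of $u$.
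- All other state-action pairs lead to $\bot$.
- The only reward is 1, paid for action $\psi^*$ at step $h^*+1$ in a clue $(i^*,u,\psi^*(u))$.

Thus $V^*=1$.

**The class.** A member of $\mathcal H_h$ is specified by $b,b'\in\{0,1/q,\dots,1\}$, $i,i'\in[d]$, $e\in\{0,1\}$ and $\psi\in\mathcal P$. It equals $b$ at $(\mathsf c,0)$, equals $b'$ at $(\mathsf c,i)$, and equals $e$ at the pairs $((i',u,\psi(u)),\psi)$. It vanishes elsewhere. Ties are broken in favor of action 0. Then $N\le2(q+1)^2d^2q^n$, so $\log N\lesssim n\log(dnHK)$.

The backup of this function equals $\max\{b,b'\}$ at $(\mathsf c,0)$. At $(\mathsf c,i')$ it equals $e\Pr(v=\psi(u))$, which is a multiple of $1/q$. On clues it equals the reward, and elsewhere it vanishes. The backup of the zero function is the reward. All these backups lie in the class, so the class is complete.

**The dimension.** The error $\mathcal E_h(f,\pi_g)$ depends on $g$ only through the law of $(x_h,a_h)$. No law can occur twice in an independent sequence. Under a greedy policy, this law is one of $d+1$ point masses at $\mathsf c$, a point mass at $\bot$, or a law $\nu$ on the clues of one door. At $\bot$ all errors vanish.

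Let $\nu^*$ be the law in which the special door was opened and $\psi^*$ is always played. Take $\nu\ne\nu^*$ and $f_h\in\mathcal H_h$ with polynomial $\psi$.

- If the door is ordinary or $\psi\ne\psi^*$, then $\mathbb E_\nu[f_h]\le\Pr(v=\psi(u))\le n/q$.
- If the door is special and $\psi=\psi^*$, then $\mathbb E_\nu[f_h]=0$. Indeed, a greedy policy plays $\psi^*$ on all clues of the special door or on none.

The reward function is itself a member of $\mathcal H_h$. So under $\nu$,

$$
|\mathcal E_h|=\big|\mathbb E_\nu[f_h-r_h]\big|\le n/q\le1/(HK).
$$

Such a law cannot occur in an independent sequence at a level $\lambda\ge1/(HK)$. Hence $\dim_{\mathrm{BE}}(1/(HK))\le d+2$.

**The regret.** Let $T=\min\{K,\lfloor nd(H-1)/8\rfloor\}$. After each episode of the learner, add an episode that executes its predicted policy, and hide the outcome from the learner. Draw the instance uniformly. It suffices to show that the first $2T$ episodes of this process yield no reward with probability at least $1/2$. The first $T$ predicted policies then have total expected value at most $T/2$.

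Give each door an infinite stack of independent uniform pairs $(u,v)$. Let the *null run* be $2T$ episodes of the process with clues read from these stacks and no rewards. Draw the special door uniformly and independently. If the first $n-1$ values of $u$ in its stack are distinct, draw $\psi^*$ uniformly from the $q$ polynomials through the first $n-1$ pairs. Otherwise draw $\psi^*$ uniformly from $\mathcal P$.

Given the door, all values of $u$ and the other stacks, $\psi^*$ is uniform. Replacing each $v$ in the special stack by $\psi^*(u)$ therefore produces a run on a uniformly random instance. Let the two runs share the learner's randomness. They coincide, and no reward is paid, unless one of three events occurs.

1. Two of the first $n-1$ values of $u$ in the special stack are equal. This has probability at most $n^2/(2q)\le1/32$.
2. The null run opens the special door at least $n$ times. At most $2T/n$ doors are opened that often, so this has probability at most $2T/(nd(H-1))\le1/4$.
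3. The null run plays $\psi^*$ at a clue. It makes at most $2T$ guesses. Given the null run, each is correct with probability at most $1/q$. So this has probability at most $2T/q\le1/8$.

These probabilities sum to less than $1/2$. ∎

### B.3 Proof of Proposition 6.2

The first step pays nothing and leads to a uniform state $x\in[n]$. At the second step, action $a\in\{\pm1\}$ pays a Bernoulli reward with mean $1/2+\gamma\vartheta_xa$. Here $\vartheta\in\{\pm1\}^n$ and $\gamma=\sqrt{n/K}/8$. Let $\mathcal H_1$ contain only the constant $1/2+\gamma$, and let $\mathcal H_2$ contain the $2^n$ possible mean functions. This class is complete.

Suppose $f$ has a fraction $p$ of wrong signs. Then $\Delta(f):=V_f-V^{\pi_f}=2\gamma p$. For every $f'$ we have $\bar\ell(f,f')=4\gamma^2p\ge\Delta(f)^2$. So for $j\ge2$ and $\mu>0$,

$$
\Delta(f^j)\le\frac\mu2\sum_{s<j}\bar\ell(f^j,f^s)+\frac1{2\mu(j-1)} .
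$$

Summing over $j$, and using $\Delta(f^1)\le1$, gives Assumption 4.2 with $d_{\mathrm{GEC}}=1+\log K$.

Flipping one sign changes the law of $K$ episodes by at most $(K/n)\cdot18\gamma^2<1/2$ in KL divergence. The regret averaged over $\vartheta$ is therefore at least $K\cdot2\gamma/4=\sqrt{nK}/16$. ∎

## C Technical Lemmas

**Lemma C.1 (Bernstein's inequality).** *Let $\bar X$ be the mean of $n$ independent copies of $X$, where $|X-\mathbb EX|\le b$. For $y>0$, with probability at least $1-2e^{-y}$,*

$$
|\bar X-\mathbb EX|\le\sqrt{\frac{2y\,\mathbb E[X^2]}n}+\frac{2by}{3n} .
$$

**Lemma C.2 (Martingale inequalities).** *Let $(X_j)$ be adapted to $(\mathcal F_j)$, write $\mathbb E'_j=\mathbb E[\,\cdot\mid\mathcal F_{j-1}]$, and let $y>0$. Each statement below holds with probability at least $1-e^{-y}$, simultaneously for all $t$.*

*(i) If $X_j\in[0,b]$, then $\sum_{j\le t}X_j\le2\sum_{j\le t}\mathbb E'_jX_j+by$.*

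*(ii) If $X_j\in[0,b]$, then $\sum_{j\le t}\mathbb E'_jX_j\le2\sum_{j\le t}X_j+2by$.*

*(iii) If $|X_j|\le1$, $\mathbb E'_jX_j=0$ and $\theta\in(0,1]$ is fixed, then $\sum_{j\le t}X_j\le\theta\sum_{j\le t}\mathbb E'_j[X_j^2]+y/\theta$.*

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. On $[-1,1]$ we have $e^x\le1+x+x^2$. Hence the exponentials of the partial sums of

$$
(X_j-2\mathbb E'_jX_j)/b,\qquad(\tfrac12\mathbb E'_jX_j-X_j)/b,\qquad\theta X_j-\theta^2\mathbb E'_j[X_j^2]
$$

are supermartingales in the three respective cases. Apply Ville's maximal inequality. ∎

**Lemma C.3 (Eluder counting; cf. Russo and Van Roy, 2013).** *Let $\lambda\ge\alpha$, $A\ge0$ and $h\in[H]$. Suppose $f^1,\dots,f^n\in\mathcal H$ satisfy, for every $t$,*

$$
|\mathcal E_h(f^t,\pi_{f^t})|>\lambda\qquad\text{and}\qquad\sum_{s<t}\mathcal E_h(f^t,\pi_{f^s})^2\le A\lambda^2 .
$$

*Then $n\le(A+1)\dim_{\mathrm{BE}}(\alpha)$.*

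*Proof.* Place the indices in order into $\lfloor A\rfloor+1$ bins. Put $t$ in a bin whose current members $s$ satisfy $\sum_s\mathcal E_h(f^t,\pi_{f^s})^2\le\lambda^2$. Such a bin exists by averaging. At the end each bin is an $(h,\lambda)$-independent sequence. ∎

**Lemma C.4 (Rank bounds the dimension; cf. Jin et al., 2021).** *If the Q-type Bellman rank is at most $d$, where $d\ge1$, then $\dim_{\mathrm{BE}}(\alpha)\lesssim d\log(2d/\alpha)$ for all $\alpha\in(0,1]$.*

*Proof.* Fix $h$. Among the columns of $(\mathcal E_h(f,\pi_g))_{f,g}$, choose a basis of the column space with maximal volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. So $\mathcal E_h(f,\pi_g)=\langle W(f),X(g)\rangle$ in $\mathbb R^d$, with $\|W(f)\|^2\le4d$ and $\|X(g)\|^2\le d$.

Let $g^1,\dots,g^n$ be $(h,\lambda)$-independent with $\lambda\ge\alpha$, and put

$$
\Sigma_t=\frac{\lambda^2}{4d}I+\sum_{s<t}X(g^s)X(g^s)^\top .
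$$

The witness $f$ at position $t$ has $\|W(f)\|_{\Sigma_t}^2\le2\lambda^2$. By the Cauchy–Schwarz inequality, $\|X(g^t)\|_{\Sigma_t^{-1}}^2\ge1/2$. Each position therefore multiplies the determinant by at least $3/2$. Bounding the final determinant by the trace gives

$$
(3/2)^n\le\big(1+4dn/\alpha^2\big)^d ,
$$

and so $n\lesssim d\log(2d/\alpha)$. ∎
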